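# The Worst-Case Number of Traffic Counts Needed to Recover an O-D Matrix in a Congested Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many link counts are needed to recover an O-D matrix with $n$ entries on a network with $m$ links, when the link costs are known, separable and increasing and the flows are in user equilibrium. With fixed path proportions, $n$ counts reveal as much as all $m$. Under equilibrium this remains true for a single origin, if the counted links may depend on the matrix. For two origins and two destinations, we construct networks on which complete counts determine the matrix but at least $(m-2)/26$ counts are necessary. These networks have exponentially large data. A second construction, with 22 O-D pairs and polynomially bounded data, requires $\Omega(m/\log m)$ counts to estimate the entries even within a small fixed fraction of the total demand. Both orders of growth hold for affine or BPR costs, exact counts, and adaptive, randomized placement of the counters.

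**Keywords:** O-D matrix adjustment, equilibrium assignment, traffic counts, observability, lower bounds.

## RÉSUMÉ

Nous étudions le nombre de comptages nécessaires pour retrouver une matrice O-D à $n$ éléments sur un réseau de $m$ arcs à l'équilibre. Avec une seule origine, $n$ comptages choisis en fonction de la matrice suffisent. Avec deux origines et deux destinations, il en faut $\Omega(m)$ dans le pire cas. Avec 22 paires O-D et des données bornées polynomialement, il peut en falloir $\Omega(m/\log m)$, même pour une estimation approchée.

**Mots-clés:** ajustement de matrice O-D, affectation d'équilibre, comptages, observabilité.

## 1 Introduction

The matrix adjustment problem (MAP) asks for an origin-destination (O-D) matrix whose equilibrium flows agree with the counts taken on some of the links. Florian and Chen (1992) treat it as a bilevel program. Their method, like that of Spiess (1990), holds the path proportions fixed during each step, so that every count becomes a linear equation in the demands. They test it by recovering four demands from six counted links. Such an experiment rests on the expectation that a few more counts than unknowns, if well placed, contain enough information. Whether they do is a question that comes before the choice of an algorithm.

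The literature on count location gives two kinds of answers. Let $n$ be the number of O-D pairs and $m$ the number of links. When the proportions are known, as in Van Zuylen and Willumsen (1980), observability is a matter of rank (Castillo et al., 2008), and at most $n$ counts determine all link flows. When no route choice model is assumed, the number is governed by the rank of the link-path incidence matrix (Hu, Peeta and Chu, 2009) or by flow conservation (Ng, 2012), and may be of order $m$. Yang and Zhou (1998) give location rules for O-D estimation, and Bianco, Confessore and Reverberi (2001) treat known turning ratios.

Equilibrium with known costs appears to belong with the first case, since the link flows are a function of only $n$ numbers. Rank is accordingly used as a local diagnostic, for example by Li, Chen and Jin (2026). We know of no earlier result that decides whether the number of counts can be bounded in terms of $n$.

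We show that it cannot. With one origin, $n$ counts chosen for the matrix at hand are enough (Theorem 1). For a $2\times2$ matrix, the worst-case number is already of order $m$ (Theorem 2). Thus, in the worst case, Wardrop's principle and exact knowledge of the costs save only a constant factor over counting every link.

The networks of Theorem 2 have flows of exponentially different sizes. Theorem 3 removes this feature at the price of 22 O-D pairs and a logarithmic factor, and applies to errors as large as a fixed fraction of all trips. Proposition 1 shows that this factor is nearly unavoidable for our method of proof. In both constructions complete counts do determine the matrices concerned, so the obstacle is not the familiar excess of O-D pairs over links.

Several ingredients are borrowed. The nesting in the first construction is in the spirit of Zadeh (1973); see Klimm and Warode (2018) for exponential behavior of parametric equilibria. The second uses the encoding of linear equations by multicommodity flows, which goes back to Itai (1978), in a cyclic form modeled on De Loera and Onn (2006). Lemma 1 is the block sensitivity argument of Nisan (1991). The new part is the design of equilibria that differ from a common reference flow on many disjoint sets of links.

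Section 2 states the counting problem and settles the single origin case. Section 3 contains the constructions, Section 4 gives a small instance, and Section 5 concludes.

## 2 Analysis of the Counting Problem

Consider a directed network with link set $A$, $|A|=m$, and O-D pairs $I$, $|I|=n$. We assume throughout that:

1. each O-D pair is joined by a path, and all simple paths may be used;
2. each link cost $s_a(v_a)$ is positive, continuous and strictly increasing.

For a demand $g\ge0$, a feasible path flow is an equilibrium if it uses only shortest paths (Wardrop, 1952). Equilibria exist and have a unique link flow $v(g)$ (Beckmann, McGuire and Winsten, 1956). If $u(g)$ is the vector of shortest path costs, then

$$s(v(g))\cdot v(g)=u(g)\cdot g. \tag{1}$$

Our lower bounds use the costs

$$s_a(v_a)=\alpha_a+\beta_a v_a^{\,r},\qquad \alpha_a,\beta_a>0, \tag{2}$$

where $r\ge1$ is any prescribed integer. This covers affine costs, the quadratic costs of the Florian–Chen example, and the BPR costs ($r=4$).

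A set $\hat A\subseteq A$ *determines the flows at $g$* if every $g'\ge0$ whose equilibrium agrees with $v(g)$ on $\hat A$ has $v(g')=v(g)$. If $v(g)=Pg$ for a fixed matrix $P$, a row basis of $P$ gives such a set with at most $n$ links. The same bound holds under congestion when there is one origin, by a maximum principle of the kind familiar from resistive networks.

**Theorem 1** *Suppose that all O-D pairs have the same origin, or all have the same destination. For every $g\ge0$ there are $n$ links whose counts determine both $v(g)$ and $g$.*

**Proof.** By reversing the links if necessary, assume a common origin, and discard the nodes it cannot reach. Let $\pi$ be the distances from the origin at $v=v(g)$. Call a link $a=(p,q)$ *tight* if $s_a(v_a)=\pi_q-\pi_p$. Links with positive flow are tight. For each destination, count one tight entering link, chosen with positive flow if the demand of that destination is positive.

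Let $g'$, with flows $v'$ and distances $\pi'$, give the same counts, and put $\psi=\pi'-\pi$. Suppose that $\max\psi>0$. Among the maximizers choose $q$ with the least $\pi_q$; it is not the origin.

If $a=(p,q)$ is tight for $v$, then $\pi_p<\pi_q$, so $\psi_p<\psi_q$ and

$$s_a(v'_a)\ge\pi'_q-\pi'_p>\pi_q-\pi_p=s_a(v_a).$$

Hence $v'_a>v_a$ on every tight entering link, and there is at least one. The other entering links have $v_a=0$. If a leaving link $a=(q,p)$ has $v'_a>0$, then

$$s_a(v'_a)=\pi'_p-\pi'_q\le\pi_p-\pi_q\le s_a(v_a),$$

so $v'_a\le v_a$. The net inflow of $q$ is therefore larger in $v'$. Thus $q$ is a destination and its count has changed, a contradiction.

If $\min\psi<0$, exchange the roles of the two equilibria. We obtain a destination $q$ with $g_q>g'_q\ge0$ such that $v_a>v'_a$ on every entering link that is tight for $v'$. Its counted link has $v'_a=v_a>0$ and is therefore tight for $v'$, again a contradiction.

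So $\pi=\pi'$. If $v_a>v'_a$ on a link $a=(p,q)$, then $s_a(v_a)=\pi_q-\pi_p\le s_a(v'_a)$, which is impossible. By symmetry $v=v'$, and conservation gives $g=g'$. □

The lower bounds rest on the following notion. Matrices $g^0,g^1,\dots,g^N$ form a *concealed family of size $N$* if

- **(C1)** the sets $\Delta_j=\{a: v_a(g^j)\ne v_a(g^0)\}$, $j=1,\dots,N$, are nonempty and pairwise disjoint;
- **(C2)** for each $j=0,\dots,N$, the only $g\ge0$ with $v(g)=v(g^j)$ is $g^j$.

Condition (C2) says that complete counts identify each member among all nonnegative matrices.

A *counting procedure* knows the network and its costs. It selects links one at a time, possibly at random and in the light of earlier answers. It learns their exact flows and then returns an estimate.

**Lemma 1** *Let $g^0,\dots,g^N$ be a concealed family.*

*(a) A set that determines the flows at $g^0$ has at least $N$ links.*

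*(b) Suppose that no estimate is acceptable for more than $J$ of the matrices $g^1,\dots,g^N$. For any procedure taking at most $q$ counts, there is a $j$ for which its estimate is acceptable with probability at most $(q+J)/N$.*

**Proof.** The set in (a) must meet every $\Delta_j$. For (b), fix the random choices and run the procedure on $g^0$. Its counts meet at most $q$ of the sets $\Delta_j$. For every other $j$, the run on $g^j$ is identical and returns the same estimate. So the procedure succeeds for at most $q+J$ indices. Now average over the random choices. □

## 3 The Constructions

In each construction we specify $N+1$ *states*, consisting of path flows and link costs that satisfy Wardrop's principle. Each link departs from state 0 in at most one state, and its flow and cost then move in the same direction. One function of the form (2) can therefore be fitted to all states.

**Two origins and two destinations**

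The network has two symmetric sides; a bar denotes the corresponding node on the other side. On each side, level 0 is a single link $(O_0,D_0)$. For $k=1,\dots,N$, level $k$ adds to each side the nodes $O_k,D_k,X_k,E_k,F_k,H_k$ and the 13 links of Table 1. The origins are $O_N,\bar O_N$, the destinations are $D_N,\bar D_N$, and all four pairs belong to $I$.

On both sides, give the nodes the heights

$$h(O_k)=-8^k,\quad h(D_k)=8^k,\quad h(X_k)=0,$$
$$h(E_k)=-7\cdot8^{k-1},\quad h(F_k)=-2\cdot8^{k-1},\quad h(H_k)=6\cdot8^{k-1}.$$

The *reduced cost* of a link is its cost minus its gain in height. Costs and reduced costs have the same shortest paths.

| link | height gain | rest flow | active flow | rest reduced cost | active reduced cost |
|---|---|---|---|---|---|
| $(O_k,X_k)$, $(X_k,D_k)$ | 8 | 29 | 29 | 0 | 0 |
| $(O_k,E_k)$, $(F_k,O_{k-1})$ | 1 | 1 | 1 | 0 | 0 |
| $(H_k,D_k)$ | 2 | 1 | 1 | 0 | 0 |
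| $(E_k,F_k)$, $(D_{k-1},H_k)$ | 5 | 1 | 15 | 0 | 64 |
| $(\bar X_k,E_k)$ | −7 | 0 | 14 | 16 | 32 |
| $(F_k,X_k)$ | 2 | 0 | 14 | 16 | 32 |
| $(X_k,D_{k-1})$ | 1 | 0 | 14 | 16 | 32 |
| $(H_k,\bar X_k)$ | −6 | 0 | 14 | 16 | 32 |
| $(O_{k-1},\bar X_k)$ | 1 | 0 | 1 | 16 | 64 |
| $(\bar X_k,O_{k-1})$ | −1 | 0 | 1 | 16 | 64 |

Table 1: One side of level $k$. Flows are in units of $30^{k-1}$; heights and costs are in units of $8^{k-1}$.

The links of level 0 always have flow 1 and reduced cost 0. In state 0 all levels are at rest. In state $k\ge1$, level $k$ is active and the others are at rest. The demands are

$$g^k=\begin{pmatrix}30^N-\theta_k&\theta_k\\ \theta_k&30^N-\theta_k\end{pmatrix},\qquad \theta_0=0,\quad \theta_k=30^k\ \ (k\ge1), \tag{3}$$

where the off-diagonal trips cross from one side to the other.

**Theorem 2** *For all integers $N,r\ge1$, this network, which has $m=26N+2$ links and at most eight links at each node, admits costs (2) for which (3) is a concealed family. Hence at least $(m-2)/26$ counts are needed to determine the flows at $g^0$. A procedure that, for each member, estimates the crossing demand within a factor 5 with probability at least $1/2$ needs at least $N/2-1$ counts.*

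**Proof.** We first fit the costs. A link with constant flow has one prescribed positive cost, at a positive flow, and (2) can match it. A link with rest flow zero has rest cost at least $9\cdot8^{k-1}$, which we take as $\alpha_a$; its larger active cost gives $\beta_a>0$. For $(E_k,F_k)$ and $(D_{k-1},H_k)$, interpolation gives $\beta_a>0$ and

$$\alpha_a=\Big(5-\frac{64}{15^r-1}\Big)8^{k-1}>0 .$$

The rest flows carry $30^N$ trips along each side on paths of reduced cost zero. All reduced costs are nonnegative, so state 0 is an equilibrium for $g^0$.

Let $k\ge1$ and use the units of Table 1. At rest, 30 units pass through $O_k$ and $D_k$. In state $k$, send these from $O_k$ to $\bar D_k$ instead, as follows:

- 1 unit on $O_k,E_k,F_k,O_{k-1},\bar X_k,\bar D_k$;
- 1 unit on $O_k,X_k,\bar O_{k-1},\dots,\bar D_{k-1},\bar H_k,\bar D_k$, following the rest flow through the lower levels;
- 14 units on $O_k,X_k,D_{k-1},H_k,\bar X_k,\bar D_k$;
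- 14 units on $O_k,X_k,\bar E_k,\bar F_k,\bar X_k,\bar D_k$.

These trips continue along the rest flow to $\bar D_N$. Treat the other side symmetrically. This meets the demand $g^k$, produces the active flows on level $k$, and changes no other link flow.

The remaining straight trips still have reduced cost zero, and each crossing trip has reduced cost 128. To see that 128 is minimal, define a potential $\pi$ with the values

- 0 at $O_k,X_k,D_k,E_k$ and at the unbarred nodes of higher levels;
- 32 at $D_{k-1}$ and $\bar E_k$;
- 64 at $F_k$ and at all nodes of lower levels except $D_{k-1}$;
- 96 at $H_k$ and $\bar F_k$;
- 128 at $\bar O_k,\bar X_k,\bar D_k,\bar H_k$ and at the barred nodes of higher levels.

No link raises $\pi$ by more than its reduced cost. On level $k$ this is read from Table 1. On lower levels $\pi$ never rises, since none of their links leaves $D_{k-1}$. On higher levels it rises only on links that change sides, and these have reduced cost at least $16\cdot8=128$. By symmetry the other crossing pair also uses shortest paths. So state $k$ is an equilibrium for $g^k$. The set $\Delta_k$ consists of 16 links of level $k$, which proves (C1).

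Finally, let $v(g)=v(g^k)$. The trip ends agree, so

$$g-g^k=t\begin{pmatrix}-1&1\\1&-1\end{pmatrix}$$

for some $t$. The vectors $u$ also agree, and (1) gives $u\cdot(g-g^k)=0$. In every state the straight pairs have reduced distance zero and the crossing pairs have positive reduced distance. Hence $t=0$, which is (C2). The bounds follow from Lemma 1, with $J=1$ because $5^2<30$. □

**Polynomially bounded data**

Most of the matrices (3) are close to one another relative to the total demand. We now build a family that is evenly spread. Let $N\ge2$ be a power of two. The construction has four steps: a linear system selects one of $N$ indices, a network solves this system while almost all its link flows stay constant, and two further steps turn the dual prices of the system into congestion costs.

**Step 1. A linear system with sparse dual solutions.** Bisect $[0,2N]$ repeatedly to obtain a binary tree whose leaves are the intervals $[2j-2,2j]$, $j=1,\dots,N$. For a tree node $w$ with interval $[l,l+d]$, put

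$$\nu_w(\xi)=(P^2,PQ,Q^2)^T,\qquad P=l+d-\xi,\quad Q=\xi-l .$$

For the left and right children $w',w''$ of $w$, de Casteljau's subdivision identities read $\nu_w=M'\nu_{w'}=M''\nu_{w''}$, where

$$M'=\begin{pmatrix}4&4&1\\0&2&1\\0&0&1\end{pmatrix},\qquad M''=\begin{pmatrix}1&0&0\\1&2&0\\1&4&4\end{pmatrix}.$$

Introduce $z_w\in\mathbf R^3$ for every node other than the root, and a scalar $\lambda_j$ for every leaf. The equations are

$$\begin{aligned}
\lambda_j(1,1,1)^T-z_w&=0&&\text{if $w$ is leaf $j$},\\
M'z_{w'}+M''z_{w''}-z_w&=0&&\text{if $w$ is internal and not the root},\\
M'z_{w'}+M''z_{w''}&=b_{\rm root}&&\text{at the root}.
\end{aligned} \tag{4}$$

Add one *balancing* equation, the negative of the sum of all these scalar equations. Every column of the system now sums to zero, and its positive entries sum to an integer $\kappa\in\{3,4,6\}$. Write $b_e$ for the right-hand side of equation $e$. Call the balancing equation and the three root equations *special*.

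In state 0 all variables and right-hand sides vanish. In state $j\ge1$, put $\lambda_j=1$ and $b_{\rm root}=\nu_{\rm root}(2j-1)$, and put $z_w=\nu_w(2j-1)$ along the tree path to leaf $j$. All other variables are zero. This solves the system, and $|b_e|<4N^2$.

Each scalar variable $z$ stays in an interval $[0,\bar z]$, where $\bar z=d^2$ for the components of $z_w$ and $\bar z=1$ for $\lambda_j$. These bounds sum to $O(N^2)$.

Given multipliers $y$ for the equations, let $\rho_z$ be the inner product of $y$ with the column of $z$.

**Lemma 2** *For each $j\ge1$ there is a vector $y$ with $O(\log N)$ nonzero entries and $\|y\|_\infty\le2$ such that $\rho_{\lambda_j}=-1$ and $\rho_{\lambda_k}=0$ for $k\ne j$. Every other variable has $\rho_z\ge0$, with equality if it is positive in state $j$. The balancing equation has multiplier zero.*

**Proof.** Let $\chi(\xi)=(\xi-2j+2)(\xi-2j)$, and define $\gamma_w$ by $\chi=\gamma_w\cdot\nu_w$. Then $\gamma_{w'}=M'^T\gamma_w$ and $\gamma_{w''}=M''^T\gamma_w$. Each factor of $\chi$ has the form

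$$\xi-x=\frac{l-x}{d}\,P+\frac{l+d-x}{d}\,Q .$$

If $w$ is on the path from the root to leaf $j$, these coefficients lie in $[-1,1]$, so $\|\gamma_w\|_\infty\le2$. Otherwise the four coefficients are all nonnegative or all nonpositive, so $\gamma_w\ge0$.

Give the equations of $w$ the multipliers $\gamma_w$ if $w$ is on the path, and set all other multipliers to zero. The vector of values $\rho$ for $z_w$ is then $\gamma_w$ if $w$ is off the path and its parent is on it, and zero otherwise. At leaf $j$ we have $\gamma_w=(0,-1,0)$, so $\rho_{\lambda_j}=-1$. □

**Step 2. A network that solves the system.** The network $\Gamma_0$ has origins $R,G,B$ and O-D pairs $(R,R')$, $(G,G')$, $(B,B')$. A node is *fed* by an origin if there is a link from that origin to it. Each equation $e$ is a node fed by $R$ and $G$.

Write the column of a scalar variable $z$ as $\sum_{i=1}^{2\kappa}(-1)^{i+1}\mathbf 1_{e_i}$, where $\mathbf 1_e$ is a unit vector. The variable receives a *ring* of nodes $\sigma_i,\mu_i$, with indices modulo $2\kappa$. The node $\mu_i$ is fed by $R$ and $B$ for odd $i$, and by $G$ and $B$ for even $i$. The node $\sigma_i$ has links from $e_i,\mu_{i-1},\mu_i$ and links to $R',G',B'$.

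Exactly six paths of the three O-D pairs pass through $\sigma_i$. For odd $i$, their flows are as follows.

| preceding node is fed by | pair $(R,R')$ | pair $(G,G')$ | pair $(B,B')$ |
|---|---|---|---|
| $R,G$ | $z$ | $\bar z-z$ | |
| $G,B$ | | $z$ | $\bar z-z$ |
| $R,B$ | $\bar z-z$ | | $z$ |

For even $i$, exchange $z$ and $\bar z-z$.

In the ring of $\lambda_j$, replace $\mu_{2\kappa}$ by two nodes, one fed only by $G$ and one fed only by $B$, each with links to $\sigma_{2\kappa}$ and $\sigma_1$. These four links are the *signal links* of $j$. Two carry $\lambda_j$ and two carry $1-\lambda_j$. The links incident to the nodes of a ring are called *free*, except for the signal links and the two links that feed them.

Finally, each special equation $e$ has a link to a new destination $S_e$. The pairs $(R,S_e)$ and $(G,S_e)$ have demands $4N^2-b_e$ and $4N^2+b_e$, and each has a single path. Thus $\Gamma_0$ is acyclic and has 11 O-D pairs, $O(N)$ links and total demand $O(N^2)$.

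**Lemma 3** *(a) Every link other than a signal link has the same flow in all states.*

*(b) No other demand can be routed so as to give the link flows of state $j$.*

*(c) For each $j\ge1$ there are link prices $\varphi^j$, possibly negative, under which state $j$ uses only cheapest paths. They are bounded by an absolute constant and are nonzero on $O(\log N)$ links. On the signal links of $j$ they equal $\pm1/4$, with the sign of the change in flow from state 0. They vanish on all other signal links and on all links that feed signal links.*

**Proof.** (a) Every non-signal link of a ring carries $\bar z$. The ring paths load the link $(R,e)$ with a constant plus the left side of equation $e$, and the link $(G,e)$ with a constant minus that left side. The left side is zero unless $e$ is special, in which case the trips to $S_e$ cancel it. The link $(e,S_e)$ carries $8N^2$.

For the other parts, let $\omega$ be the vector on the paths of a ring that equals $+1$ where the flow is $z$ and $-1$ where it is $\bar z-z$. We claim that a change of these path flows preserves all free link flows exactly when it is a multiple of $\omega$.

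Indeed, at each $\sigma_i$ the three leaving links and the entering links of types $R,G$ and $R,B$ are free. They force the change in the six path flows to be a multiple of the restriction of $\omega$. The links feeding $\mu_i$ force the multiples at $\sigma_i$ and $\sigma_{i+1}$ to be equal, for $i=1,\dots,2\kappa-1$. The converse was seen in (a).

(b) By the claim, another path flow with the same link flows differs on each ring by some $t_z\omega$. The signal links give $t_{\lambda_k}=0$ for all $k$. The links $(R,e)$ show that $t$ satisfies all non-special equations in (4). Hence $t=0$, by induction from the leaves. The links feeding the special nodes then determine the remaining path flows.

(c) Put the price $y_e$ of Lemma 2 on $(R,e)$, price the signal links as stated, and set all other non-free prices to zero. On a ring, the resulting vector of path prices has inner product $\rho_z$ with $\omega$. The exception is the ring of $\lambda_j$, where the product is $-1+4\cdot\frac14=0$.

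Choose target path prices equal to zero, except that, when $\rho_z>0$, one path with flow $z$ receives the target $\rho_z$. That path is unused, by Lemma 2. On each ring, the target minus the present price vector is orthogonal to $\omega$. By the claim, it lies in the row space of the incidence matrix of free links and paths. It can therefore be produced by prices on the free links.

There are only finitely many types of ring, and for each we fix a rational linear map that gives these prices. They are then uniformly bounded. They vanish unless the ring meets an equation with $y_e\ne0$, and only $O(\log N)$ rings do so. □

We put $\varphi^0=0$. All prices are rational, with denominators $O(N^2)$.

**Step 3. Separating the states.** We expand $\Gamma_0$ into an acyclic network $\Gamma$ in three operations.

First, replace each node by a binary in-tree and a binary out-tree joined by a link; an origin needs only the out-tree and a destination only the in-tree. Where two signal links enter a node, merge them first. Their flows sum to 1, so all new links have constant flow. Give the new links price zero.

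Second, fix an absolute integer $q$ with $|\varphi^j_a|/q\le1/8$ for all $a$ and $j$. Subdivide each non-signal link $a$ so that it contains $q$ pieces, called *$j$-sections*, for every $j$ with $\varphi^j_a\neq0$. A $j$-section has price $\varphi^j_a/q$ in state $j$ and zero in the other states. Place each section between two unpriced pieces that are not sections. Let $K\ge2$ be a power of two, $K=O(\log N)$, that bounds the number of $j$-sections for every $j$.

Third, replace each signal link by a complete binary out-tree, followed by $K$ parallel *strands* of three links each, followed by a complete binary in-tree. Divide its flow equally among the strands. Match each $j$-section with its own strand, taken from a signal link of $j$ whose price has the same sign.

In state $j$, distribute the price $\epsilon/4$ of a signal link of $j$, where $\epsilon=\pm1$, as follows:

- each tree link receives $\epsilon/(32\log_2K)$;
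- the middle link of a strand receives the price of its matched section, or $\epsilon/8$ if it has none;
- the two outer links of the strand share equally what remains of $\epsilon/4$.

All these prices are nonzero and have sign $\epsilon$. Path prices are the same as in $\Gamma_0$. Multiply all flows and demands by $K$, so that they are integers.

**Step 4. Producing the prices by congestion.** A section still changes its price without changing its flow. To supply that change, take two copies $\Gamma,\Gamma'$ with separate origins and destinations, always in the same state. Identify every section of each copy with the middle link of its matched strand in the *other* copy, tail with tail and head with head. A link so *shared* carries the sum of its two flows and keeps their common price.

The combined network has 22 O-D pairs, $m=O(N\log N)$ links and at most three links at each node. It has the following property:

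> (∗) Each link departs from its flow and price of state 0 in at most one state. In that state, the price and the change in flow are nonzero and have the same sign.

It remains to keep travelers from using the other copy.

**Lemma 4** *There are positive integer lengths $\ell_a=O(m)$ such that, for each O-D pair, all paths within its own copy have the same length and every other path is longer.*

**Proof.** A path of $\Gamma$ meets at most one strand, and no section precedes a strand, by the last assertion of Lemma 3(c). List the shared links as $a_1,a_2,\dots$, taking first the sections of $\Gamma'$ in reverse topological order and then the sections of $\Gamma$ in topological order. Paths of $\Gamma$ meet shared links in increasing order of index. Paths of $\Gamma'$ meet them in decreasing order.

In $\Gamma$, contract each shared link to a node and add arcs from $a_i$ to $a_{i+1}$. The result is acyclic. Number its nodes $2,4,6,\dots$ in topological order. Undo the contractions, giving the tail of a shared link the number of its node and the head that number plus one. The resulting height $h$ increases along every link of $\Gamma$, by exactly 1 along shared links, and increases along the list.

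Construct $h'$ on $\Gamma'$ in the same way from the reversed list. Define $\ell_a$ as the gain in $h$ on $\Gamma$ and the gain in $h'$ on $\Gamma'$. The definitions agree on shared links.

A path within $\Gamma$ has length equal to its gain in $h$. Consider any other path for an O-D pair of $\Gamma$, and a maximal run of its links outside $\Gamma$. The run leads, within $\Gamma'$, from the head of some $a_i$ to the tail of some $a_{i'}$. Hence $i'<i$. The run has positive length but lowers $h$, so the whole path is longer than its gain in $h$. The argument for $\Gamma'$ is the same. □

**Theorem 3** *There are absolute constants $c,C>0$ with the following property. For every integer $r\ge1$ and every power of two $N\ge8$, there is a network with 22 O-D pairs, $m\le CN\log N$ links, at most three links at each node and costs (2), which has a concealed family $g^0,\dots,g^N$ such that:*

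*(a) the matrices have positive integer entries, the same trip ends and integer equilibrium flows;*

*(b) their total demand $T$, and the numerators and denominators of the rational coefficients $\alpha_a,\beta_a$, are bounded by a polynomial in $N$ that depends only on $r$;*

*(c) $\|g^j-g^k\|_\infty\ge cT|j-k|/N$ for $1\le j,k\le N$.*

*A procedure that, for each member, estimates all entries within $cT/16$ with probability at least $1/2$ needs more than $N/8=\Omega(m/\log m)$ counts.*

**Proof.** Let $g^j$ and $v^j$ be the demands and link flows of state $j$ in the combined network. Put $L=T^r+m$, and prescribe the costs $L\ell_a+\varphi^j_a$ in state $j$. Every price is at most $1/4$ in absolute value. By Lemma 4, a path that leaves its own copy is therefore strictly dearer than one that does not. Within a copy, Lemma 3(c) applies. So each state satisfies Wardrop's principle.

If link $a$ changes in state $j$, set

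$$\beta_a=\frac{\varphi^j_a}{(v^j_a)^r-(v^0_a)^r};$$

if it never changes, set $\beta_a=1$. By (∗) and the integrality of the flows, $0<\beta_a\le1$. Since $v^0_a\le T$, the coefficient $\alpha_a=L\ell_a-\beta_a(v^0_a)^r$ is positive. These functions take the prescribed values in all states. Hence $v(g^j)=v^j$, and (C1), (a) and (b) follow.

If $v(g)=v^j$, the link costs are those of state $j$, so every trip of $g$ stays in its own copy. The flow of a copy on a shared link equals the flow on the unshared link that precedes it in that copy. Thus the link flows of each copy are determined, and Lemma 3(b) gives $g=g^j$. This is (C2).

At the root, $Q^2-P^2=4N\xi-4N^2$, and this changes by $8N|j-k|$ between states $j,k\ge1$. So some demand changes by at least $4KN|j-k|$. As $T=O(KN^2)$, we obtain (c).

By (c), an estimate is within $cT/16$ of at most $N/8+1$ of the matrices $g^1,\dots,g^N$. With at most $N/8$ counts, Lemma 1 bounds the success probability for some member by $1/4+1/N<1/2$. □

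A concealed family with polynomially bounded data cannot be much larger than this one.

**Proposition 1** *For a concealed family of size $N$, let $\tau_j=\|s(v(g^j))-s(v(g^0))\|_\infty$ for $j\ge1$. Put $\Lambda=\max\tau_j/\min\tau_j$ and $b=\lceil2m/N\rceil$. Then*

$$N\le2(1+\log_2\Lambda)\big(1+8b^2(2b)!\big)^n .$$

*In particular, if $n$ is fixed and $\Lambda$ is bounded by a polynomial in $m$, then $N=O(m\log\log m/\log m)$.*

**Proof.** At least $N/2$ indices have $|\Delta_j|\le b$. For some $\tau$, at least a fraction $1/(1+\log_2\Lambda)$ of these have $\tau_j\in[\tau,2\tau]$; retain them. Write $t^j=s(v(g^j))$ and $u^j=u(g^j)$. Then $\|u^j-u^0\|_\infty\le2b\tau$.

Take two retained indices $j,k$, with equilibrium path flows $f^j,f^k$, and a link $a^*\in\Delta_j$ with $|t^j_{a^*}-t^k_{a^*}|\ge\tau$. Consider the vectors $x$ on paths, with link sums $\eta$, such that

- $x$ is supported where $f^j\ne f^k$ and has weakly the signs of $f^j-f^k$;
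- on $\Delta_j\cup\Delta_k$, $\eta$ has weakly the signs of $t^j-t^k$;
- $\eta_{a^*}$ equals the sign of $t^j_{a^*}-t^k_{a^*}$.

A positive multiple of $f^j-f^k$ qualifies. This is a system of at most $2b$ equations in sign-constrained variables, with coefficients $0,\pm1$. By Cramer's rule, a basic solution has $\|x\|_1\le2b\,(2b)!$.

A path with $x_p>0$ is shortest in state $j$, and a path with $x_p<0$ is shortest in state $k$. Also, $t^j=t^k$ outside $\Delta_j\cup\Delta_k$. With $i(p)$ the O-D pair of path $p$, we get

$$\tau\le\eta\cdot(t^j-t^k)\le\sum_px_p\,(u^j-u^k)_{i(p)}\le2b\,(2b)!\,\|u^j-u^k\|_\infty .$$

The retained vectors $u^j$ thus lie in a cube of side $4b\tau$, at mutual distances at least $\tau/(2b\,(2b)!)$. This proves the inequality. For fixed $n$, polynomial $\Lambda$ and $N\ge\sqrt m$, it forces $b\log b=\Omega(\log m)$, which gives the last assertion. □

## 4 A Numerical Example

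Take the first construction with $N=3$ and affine costs. It has 80 links and four O-D pairs. The links of level 0 cost $1+v$. If $s$ is the function in Table 2, the corresponding link of level $k$ costs $8^{k-1}s(v/30^{k-1})$.

| link | cost | link | cost |
|---|---|---|---|
| $(O_1,X_1)$, $(X_1,D_1)$ | $4+4v/29$ | $(F_1,X_1)$ | $18+8v/7$ |
| $(O_1,E_1)$, $(F_1,O_0)$ | $(1+v)/2$ | $(X_1,D_0)$ | $17+8v/7$ |
| $(H_1,D_1)$ | $1+v$ | $(H_1,\bar X_1)$ | $10+8v/7$ |
| $(E_1,F_1)$, $(D_0,H_1)$ | $(3+32v)/7$ | $(O_0,\bar X_1)$ | $17+48v$ |
| $(\bar X_1,E_1)$ | $9+8v/7$ | $(\bar X_1,O_0)$ | $15+48v$ |

Table 2: The cost functions of level 1.

In state 1, each of the four used paths from $O_1$ to $\bar D_1$ costs 144. For example, the first costs $1+69+1+65+8$. The matrices

$$g^1=\begin{pmatrix}26970&30\\30&26970\end{pmatrix},\qquad g^2=\begin{pmatrix}26100&900\\900&26100\end{pmatrix}$$

give identical flows on the 48 links outside $\Delta_1\cup\Delta_2$.

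Suppose that all 48 are counted, and freeze the path proportions of either state. The counted links give the trip ends, which are three independent equations. The link $(O_0,D_0)$ is used by a single crossing pair and gives a fourth. Each matrix is therefore the unique solution of its own linear model, and each fits the counts exactly. Either one, taken as the prior and starting matrix, is returned unchanged by the Florian–Chen method. Full rank and zero residual thus give no warning of an error by a factor 30 in the crossing demand.

Similarly, $g^0$ and $g^3$ have no trip in common, yet their flows agree on 64 of the 80 links.

## 5 Conclusion

The rule that $n$ well-placed counts are enough survives congestion for one origin or one destination. For a $2\times2$ matrix, the worst-case requirement is proportional to the number of links. The lower bounds concern the information in the counts, so they apply to every method for the MAP, including exact global optimization.

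The networks are specially designed, and the results do not say that typical road networks behave in this way. They do show that a general recovery guarantee needs further assumptions or other data. Travel times are one such source, as in Nguyen (1977). The equilibrium inequality

$$(s(v)-s(v'))\cdot(v-v')\le(u-u')\cdot(g-g')$$

shows that the $n$ O-D travel times always determine all link flows.

The coefficients need not be tuned exactly if counts are rounded to whole vehicles. All constructed flows are integers and depend continuously on the coefficients. The bounds for counting procedures therefore persist, with rounded counts, on a neighborhood of the coefficients whose size depends on the network. It remains open how many exact counts are needed for generic coefficients, and whether comparable lower bounds hold on planar networks.
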